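\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{a4wide}

\begin{document}

\begin{center}
{\large \textbf{A SHORT PROOF OF THE DENSITY CRITERION FOR NEURAL NETWORKS
WITH LIMITED WEIGHTS AND THRESHOLDS}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} Ismailov and Savas described, by means of projective
measures, the compact sets on which single hidden layer networks with weights
from finitely many lines and thresholds from an open interval are dense. We
give a short proof of their criterion which uses no smoothing and no earlier
density theorem for networks. The criterion as originally stated is false when
all the neurons vanish at the origin. We prove it in every other case, and the
same argument gives the correct criterion in the exceptional one.

\bigskip

\begin{center}
{\large \textbf{1. Introduction}}
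\end{center}

A basic question about any neural network model is whether it can approximate
all continuous functions. For a perceptron with one hidden layer and input
$\mathbf{x}\in\mathbb{R}^{d}$, the available approximants are the sums
\begin{equation*}
\sum_{i=1}^{r}c_{i}\sigma(\mathbf{w}^{i}\cdot\mathbf{x}-\theta_{i}).
\tag{1.1}
\end{equation*}
Here $\sigma:\mathbb{R}\to\mathbb{R}$ is a fixed continuous activation
function, while the number $r$, the real coefficients $c_{i}$, the weights
$\mathbf{w}^{i}\in\mathbb{R}^{d}$ and the thresholds $\theta_{i}\in\mathbb{R}$
may vary. Cybenko \cite{Cy} proved density of these sums for sigmoidal
$\sigma$ by studying the measures orthogonal to them. Leshno, Lin, Pinkus and
Schocken \cite{LLPS} showed that density on all compact sets holds exactly
when $\sigma$ is not a polynomial. Pinkus \cite{P} traces this fact back to
Schwartz \cite{Sch}.

If the weights are confined to finitely many lines through the origin, the
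answer depends on the compact set $X$ on which one approximates. This problem
was studied by Ismailov \cite{I}. Later, Ismailov and Savas
\cite[Theorem 2.4]{IS} also confined the thresholds to an open interval
$\Theta$ and stated the following criterion: for continuous nonpolynomial
$\sigma$, the networks are dense in $C(X)$ if and only if no nonzero measure on
$X$ has zero projections in all the given directions.

Their proof first approximates by sums of ridge functions and then quotes from
\cite{P} the density of
$\mathrm{span}\{\sigma(ty-\theta):t\in\mathbb{R},\ \theta\in\Theta\}$ in
$C(\mathbb{R})$. Most of the work lies in this univariate statement. Its
standard proof (see \cite{LLPS}, \cite[Section 3]{P} and, for a recent account,
\cite{PZ}) has three stages. One obtains monomials from a $C^{\infty}$
activation by differentiating at $t=0$. One then shows, by Riemann sums, that
convolutions of $\sigma$ with test functions can be approximated by networks.
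Finally, one passes from these convolutions back to $\sigma$. Another
approach, through Vandermonde matrices and best polynomial approximation, was
proposed by Chong \cite{Ch}.

For limited thresholds the standard method requires $\sigma$ to be
nonpolynomial \emph{on the interval} $-\Theta$ (cf.\ Hornik \cite{Ho} and
\cite[Section 3]{P}), which is more than is assumed in \cite{IS}. Some
assumption is indeed needed. If $\sigma(u)=\max(u,0)$ and $\Theta=(1,2)$, then
every sum (1.1) vanishes at the origin, and the criterion fails for
$X=[0,1]\subset\mathbb{R}$.

The purpose of this note is to give a direct proof in which the three stages
above are replaced by one observation on a primitive of $\sigma$ (Lemma 2.1).
Apart from calculus and basic measure theory, we use only the Weierstrass
theorem and the duality between continuous functions and measures. We obtain
the criterion of \cite{IS} whenever $\sigma$ is not identically zero on
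$-\Theta$. These are exactly the pairs $(\sigma,\Theta)$ for which it is true.
For the remaining pairs we find the condition that must take its place (see
Theorem 2.3).

Several ideas are borrowed. Orthogonal measures and their projections are used
as in \cite{Cy,IS}, and differentiation with respect to the weight comes from
\cite{LLPS}. Inserting polynomial factors, one at a time, into a vanishing
family of integrals and then applying the Weierstrass theorem is a device known
from support theorems for the Radon transform (see \cite[Chapter I]{He} and
\cite{St}) and from elementary proofs of the Titchmarsh convolution theorem.

\bigskip

\begin{center}
{\large \textbf{2. Measure theoretic criteria for density}}
\end{center}

Fix nonzero vectors $\mathbf{a}^{1},\dots,\mathbf{a}^{k}\in\mathbb{R}^{d}$, a
nonempty open interval $\Theta$, bounded or not, and a continuous function
$\sigma:\mathbb{R}\to\mathbb{R}$. Put
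$W=\{t\mathbf{a}^{i}:t\in\mathbb{R},\ i=1,\dots,k\}$ and
\begin{equation*}
\mathcal{M}(\sigma;W,\Theta)=\mathrm{span}\{\sigma(\mathbf{w}\cdot\mathbf{x}
-\theta):\ \mathbf{w}\in W,\ \theta\in\Theta\}.
\end{equation*}

All measures below are finite signed Borel measures. For a measure $\mu$ on a
compact set $X\subset\mathbb{R}^{d}$, the \emph{projective measure}
$\mu_{\mathbf{a}^{i}}$ is the image of $\mu$ under
$\mathbf{x}\mapsto\mathbf{a}^{i}\cdot\mathbf{x}$. It has compact support in
$\mathbb{R}$, and
\begin{equation*}
\int_{X}g(\mathbf{a}^{i}\cdot\mathbf{x})\,d\mu(\mathbf{x})
=\int g(y)\,d\mu_{\mathbf{a}^{i}}(y),\qquad g\in C(\mathbb{R}).
\end{equation*}
Hence $\mu$ is orthogonal to $\mathcal{M}(\sigma;W,\Theta)$ precisely when
each of the measures $\nu=\mu_{\mathbf{a}^{i}}$ satisfies
\begin{equation*}
\int\sigma(ty-\theta)\,d\nu(y)=0\quad\text{for all }t\in\mathbb{R},\
\theta\in\Theta. \tag{2.1}
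\end{equation*}

We need two classical facts.

\medskip

(D) A linear subspace of $C(X)$ is dense if and only if no nonzero measure on
$X$ is orthogonal to it. This follows from the Hahn--Banach and Riesz theorems.

\medskip

(W) Let $\nu$ be a measure on $\mathbb{R}$ with compact support $S$, and let
$h\in C(\mathbb{R})$. If $\int y^{n}h(y)\,d\nu(y)=0$ for all $n\geq0$, then
$h=0$ on $S$. Indeed, the measure $h\,d\nu$ is zero by the Weierstrass theorem,
so the open set $\{h\neq0\}$ is $|\nu|$-null and does not meet $S$.

\bigskip

\textbf{Lemma 2.1.} \textit{Let a compactly supported measure $\nu$ satisfy
(2.1). Then for every $n\geq0$ and every $t\in\mathbb{R}$ the function
\begin{equation*}
F_{n}(t,\theta)=\int y^{n}\sigma(ty-\theta)\,d\nu(y),\qquad\theta\in\Theta,
\end{equation*}
is a polynomial in $\theta$ of degree less than $n$ (the zero polynomial if
$n=0$).}

\begin{proof}
The case $n=0$ is (2.1). Assume the assertion for some $n$ and all $t$. Take a
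primitive $\tau$ of $\sigma$ and put
$G(t,\theta)=\int y^{n}\tau(ty-\theta)\,d\nu(y)$. Since $\tau\in C^{1}$ and
$\nu$ has compact support,
\begin{equation*}
\frac{\partial G}{\partial\theta}=-F_{n},\qquad
\frac{\partial G}{\partial t}=F_{n+1}.
\end{equation*}
By the first identity, each $G(t,\cdot)$ is a polynomial of degree at most $n$
on $\Theta$. By the second, $F_{n+1}(t,\cdot)$ is the pointwise limit, as
$s\to t$, of the polynomials $(G(s,\cdot)-G(t,\cdot))/(s-t)$. Lagrange's
interpolation formula at $n+1$ fixed nodes shows that this limit is again a
polynomial of degree at most $n$.
\end{proof}

\textbf{Lemma 2.2.} \textit{Let a measure $\nu$ with compact support $S$
satisfy (2.1). If $S$ contains a point $y_{0}\neq0$, then $\sigma$ is a
polynomial.}

\begin{proof}
By (W) with $h=1$, some moment $m_{n}=\int y^{n}d\nu$ is nonzero. Since
$F_{n}(0,\theta)=m_{n}\sigma(-\theta)$, Lemma 2.1 shows that $\sigma$ agrees on
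$-\Theta$ with a polynomial $p$.

Put $\rho=\sigma-p$ and
\begin{equation*}
T=\{t\in\mathbb{R}:\ \rho(ty-\theta)=0\text{ for all }y\in S,\
\theta\in\Theta\},
\end{equation*}
so that $0\in T$. As $S$ is bounded, there are a nonempty open interval
$J\subset\Theta$ and $\varepsilon>0$ such that $\theta-uy\in\Theta$ whenever
$\theta\in J$, $y\in S$ and $|u|\leq\varepsilon$. Let $t\in T$ and
$|s-t|\leq\varepsilon$. For each $n\geq 0$, the integral
\begin{equation*}
\int y^{n}\rho(sy-\theta)\,d\nu(y)
=F_{n}(s,\theta)-\int y^{n}p(sy-\theta)\,d\nu(y)
\end{equation*}
is a polynomial in $\theta\in\Theta$, by Lemma 2.1. For $\theta\in J$ its
integrand vanishes on $S$, because $sy-\theta=ty-\theta'$ with
$\theta'=\theta-(s-t)y\in\Theta$. Therefore it is zero for all
$\theta\in\Theta$, and (W) gives $s\in T$.

Moving from $0$ in steps of length at most $\varepsilon$, we get
$T=\mathbb{R}$. For fixed $\theta\in\Theta$ the numbers $ty_{0}-\theta$ fill
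the real line. Thus $\rho\equiv0$.
\end{proof}

We can now prove the main result. Its first part is the criterion of Ismailov
and Savas. By $\delta_{0}$ we mean the unit mass at $0\in\mathbb{R}$.

\bigskip

\textbf{Theorem 2.3.} \textit{Let $\sigma\in C(\mathbb{R})$ be nonpolynomial
and let $X\subset\mathbb{R}^{d}$ be compact.}

\textit{1) Suppose $\sigma(-\theta_{0})\neq0$ for some $\theta_{0}\in\Theta$.
Then $\mathcal{M}(\sigma;W,\Theta)$ is dense in $C(X)$ if and only if}
\begin{equation*}
\mu_{\mathbf{a}^{1}}=\dots=\mu_{\mathbf{a}^{k}}=0\ \Longrightarrow\ \mu=0
\qquad\text{\textit{for every measure $\mu$ on $X$.}} \tag{2.2}
\end{equation*}

\textit{2) Suppose $\sigma(-\theta)=0$ for all $\theta\in\Theta$. Then
$\mathcal{M}(\sigma;W,\Theta)$ is dense in $C(X)$ if and only if}
\begin{equation*}
\mu_{\mathbf{a}^{1}},\dots,\mu_{\mathbf{a}^{k}}\in\mathbb{R}\delta_{0}\
\Longrightarrow\ \mu=0
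\qquad\text{\textit{for every measure $\mu$ on $X$.}} \tag{2.3}
\end{equation*}

\begin{proof}
\textbf{Sufficiency.} Let $\mu$ be orthogonal to
$\mathcal{M}(\sigma;W,\Theta)$. Each $\mu_{\mathbf{a}^{i}}$ satisfies (2.1), so
by Lemma 2.2 it equals $c_{i}\delta_{0}$ for some number $c_{i}$. In case 1),
(2.1) also gives $c_{i}\sigma(-\theta_{0})=0$, that is, $c_{i}=0$. In either
case the assumed condition yields $\mu=0$, and density follows from (D).

\textbf{Necessity.} The zero measure satisfies (2.1), and in case 2) so does
every multiple of $\delta_{0}$. Hence a measure violating (2.2) in case 1), or
(2.3) in case 2), is nonzero and orthogonal to $\mathcal{M}(\sigma;W,\Theta)$.
By (D), density fails.
\end{proof}

\textbf{Examples.}

(1) Let $d=k=1$. Then (2.2) holds for every $X$. Thus, for continuous
nonpolynomial $\sigma$, the functions $\sigma(ty-\theta)$, $t\in\mathbb{R}$,
$\theta\in\Theta$, span a dense subspace of $C(X)$ for every compact
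$X\subset\mathbb{R}$, unless they all vanish at $y=0$. In particular, the
univariate theorem of \cite{LLPS} for continuous activations, where
$\Theta=\mathbb{R}$, is a consequence of our argument.

(2) Let $(\sigma,\Theta)$ be any pair as in case 2), and let the directions be
arbitrary. The set $X=\{\mathbf{0}\}$ satisfies (2.2), but every network
vanishes on it. So the statement of \cite[Theorem 2.4]{IS} fails for each such
pair, and the hypothesis of part 1) cannot be weakened.

(3) Excluding the origin from $X$ does not remove the exception. Take the two
coordinate directions in $\mathbb{R}^{2}$ and $X=\{(1,0),(0,1),(1,1)\}$. The
measure with masses $\alpha,\beta,\gamma$ at these points has projections
$\beta\delta_{0}+(\alpha+\gamma)\delta_{1}$ and
$\alpha\delta_{0}+(\beta+\gamma)\delta_{1}$. Hence (2.2) holds, while the masses
$1,1,-1$ violate (2.3).

\bigskip

\textbf{Remark 1.} If $\sigma$ is nonpolynomial on $-\Theta$, which is the case
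reached by the standard method, the proof is shorter still. The first two
sentences of the proof of Lemma 2.2 already show that (2.1) forces $\nu=0$. The
rest of that proof is needed only when $\sigma$ coincides with a polynomial on
$-\Theta$, so that small weights produce nothing but polynomials of bounded
degree.

\bigskip

\textbf{Remark 2.} If a constant term is allowed in (1.1), then (2.2) is
necessary and sufficient for density for every continuous nonpolynomial
$\sigma$ and every $\Theta$. Indeed, in the proof of Theorem 2.3 we have
$c_{i}=\mu(X)$, and orthogonality to constants means exactly that this number
is zero.

\bigskip

\textbf{Remark 3.} For $k=2$, Ismailov and Savas \cite[Theorem 2.5]{IS} restate
(2.2) in terms of lightning bolts, using a theorem of Marshall and O'Farrell
\cite{MO}. That restatement does not involve $\sigma$ or $\Theta$, so it applies
unchanged in case 1). Their result on networks with a fixed number of neurons
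\cite[Theorem 2.6]{IS} has a separate proof and is not affected by the
exceptional case.

\end{document}
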